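# Linear Problems Need Not Be the Worst Case for Outer Reflected Forward-Backward Splitting with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the step size $\lambda$ can be in the inertial outer reflected forward-backward algorithm of Shehu, Jolaoso, Okeke and Xu. The algorithm seeks a zero of $A+B+C$, where $A$ is maximal monotone, $B$ is monotone and $L_1$-Lipschitz, and $C$ is $\frac1{L_2}$-cocoercive. We assume that a zero exists, that the inertial factor satisfies $0<\beta\le1$, and that $0<4L_1\le\beta L_2$. Put $\Lambda=3L_1+(1+2\beta)L_2$. For affine $B$ and arbitrary $A$ and $C$, weak convergence is guaranteed exactly when $\lambda<2/\Lambda$. For nonlinear $B$ this is false. We construct a smooth, strongly monotone problem in $\mathbb R^4$ on which the algorithm has an attracting cycle, at a step size for which it solves every linear problem of the class. We also find the order of the loss: the true threshold is $2/(\Lambda+\omega L_1^2/(\beta L_2))$ with $1/800\le\omega\le1$. In this parameter range, our sufficient bound on $\lambda$ exceeds five times the previous one and 98% of the best possible one.

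**Keywords:** three operator splitting; inertial extrapolation; step size threshold; attracting cycle; Zames–Falb multipliers.

**MSC classification:** 47H05, 47J25, 65K15, 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space, $A:H\rightrightarrows H$ a maximal monotone operator, $B:H\to H$ a monotone $L_1$-Lipschitz operator and $C:H\to H$ a $\frac1{L_2}$-cocoercive operator. We are concerned with the problem

$$\text{find } x^*\in H \text{ with } 0\in(A+B+C)x^*. \tag{1}$$

Malitsky and Tam [8] solved (1) by the iteration

$$x_{n+1}=J_{\lambda A}(x_n-2\lambda Bx_n+\lambda Bx_{n-1}-\lambda Cx_n), \tag{2}$$

with $\lambda<2/(4L_1+L_2)$. Moving the reflection term out of the resolvent gives

$$x_{n+1}=J_{\lambda A}(x_n-\lambda Bx_n-\lambda Cx_n)-\lambda(Bx_n-Bx_{n-1}). \tag{3}$$

Csetnek, Malitsky and Tam [3] introduced (3) for $C=0$ and $\lambda<1/(3L_1)$. Yu, Zong and Tang [15] included the operator $C$, and Roldán [11] proved convergence whenever $(2L_1+L_2)\lambda+L_1^2L_2\lambda^3<2/3$.

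Shehu, Jolaoso, Okeke and Xu [14] recently modified (3) by evaluating $C$ at $x_n+\beta(x_n-x_{n-1})$, with $0\le\beta\le1$. The case $B=0$, $\beta=1$ is the reflected method of Cevher and Vũ [2]. The convergence theorems of [14] are stated for

$$\lambda<\min\left\{\frac1{\sqrt{L_1L_2}},\ \frac{2}{9\,(L_1+(1+2\beta-\beta^2)L_2)}\right\}. \tag{4}$$

The usual way to see how far such a bound can be improved is to test the method on linear problems. This gives the exact answer for the forward-backward method. It also does so for (2) with $C=0$, where two planar rotations show that $1/(2L_1)$ is sharp [13].

Linear tests are known to fail elsewhere, for instance in Kalman's problem in control theory [5] and for the heavy ball method on convex functions [4, 7]. For convex functions, however, the linear test operators are self-adjoint. In (1) they include rotations and need not commute, so one might expect them to contain the worst case. We show that for the algorithm of [14] they need not.

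**Our Contributions:** Let $0<\beta\le1$, $0<4L_1\le\beta L_2$ and $\Lambda=3L_1+(1+2\beta)L_2$, and assume that (1) has a solution.

- For affine $B$, with $A$ and $C$ possibly nonlinear, we prove that the exact range of convergent step sizes is $0<\lambda<2/\Lambda$.
- At the smaller step size $2/(\Lambda+L_1^2/(800\beta L_2))$ we construct an exponentially attracting cycle in $\mathbb R^4$. In this example $A=0$, $C$ is linear, and $B$ is smooth and strongly monotone.
- For arbitrary $B$ we prove weak convergence when $\lambda<2/(\Lambda+L_1^2/(\beta L_2))$. Thus nonlinearity of $B$ adds to $\Lambda$ a term of exact order $L_1^2/(\beta L_2)$.

The loss is numerically small, but it shows that in this range no analysis of linear problems can give the exact threshold. We determine its order, not its exact size.

The convergence proof combines the energy identity of [3] with multipliers of Zames–Falb type [16], which were brought to the analysis of algorithms in [7]. It also uses a continuation argument modelled on [9]. Cycles on roots of unity, made attracting by keeping the operator affine near the cycle, were used for the heavy ball method in [4]. The new feature of our example is a coupling of two such cycles, one slow and one fast, each of which sustains the other.

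## 2 Preliminaries

An operator $A:H\rightrightarrows H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *strongly monotone* if the lower bound $0$ can be replaced by $\eta\|x-y\|^2$ for some $\eta>0$, and *maximal monotone* if it is monotone and has no proper monotone extension. In the last case the resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ is defined on $H$ and nonexpansive.

A map $C$ is $\frac1{L}$-*cocoercive* if $L\langle Cx-Cy,x-y\rangle\ge\|Cx-Cy\|^2$ for all $x,y$. Such a map is $L$-Lipschitz, and adding it to a maximal monotone operator preserves maximality [1]. We identify $\mathbb C$ with $\mathbb R^2$.

Three lemmas will be used.

**Lemma 2.1.** ([10]) *Let $\emptyset\ne Z\subset H$. If $\lim\|r_n-r\|$ exists for each $r\in Z$, and all weak sequential cluster points of $\{r_n\}$ lie in $Z$, then $\{r_n\}$ converges weakly to a point of $Z$.*

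**Lemma 2.2.** ([3, Lemma 1]) *Let $M_1,M_2$ be maximal monotone, $v_n\in M_1y_n$ and $b_n\in M_2x_n$. If $x_n\rightharpoonup x$, $b_n\rightharpoonup b$, $x_n-y_n\to0$ and $v_n+b_n\to0$, then $b\in M_2x$ and $-b\in M_1x$.*

**Lemma 2.3.** *A map from a finite subset of $\mathbb R^k$ to $\mathbb R^k$ with Lipschitz constant less than $L$ has an $L$-Lipschitz $C^\infty$ extension to $\mathbb R^k$ that is constant near each point of the subset.*

*Proof.* Extend the map as a constant to the ball of radius $2r$ around each point. For small $r$ the result is $L$-Lipschitz. By Kirszbraun's theorem [6] it has an $L$-Lipschitz extension to $\mathbb R^k$. Convolve this extension with a smooth probability density supported in the ball of radius $r$. □

## 3 Main Results

We first prove convergence and then state the matching negative results. The hypotheses on the operators are those of [14].

**Assumption 3.1.** $A$ is maximal monotone, $B$ is monotone and $L_1$-Lipschitz, $C$ is $\frac1{L_2}$-cocoercive, and (1) has a solution.

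**Assumption 3.2.** $0<\beta\le1$ and $0<4L_1\le\beta L_2$.

Throughout, $h:=1+2\beta$ and $\Lambda:=3L_1+hL_2$.

**Algorithm 3.3.** ([14]) For $\lambda>0$ and $x_{-1},x_0\in H$, set

$$\begin{cases}z_n=x_n+\beta(x_n-x_{n-1}),\\ y_n=J_{\lambda A}(x_n-\lambda Bx_n-\lambda Cz_n),\\ x_{n+1}=y_n-\lambda(Bx_n-Bx_{n-1}).\end{cases} \tag{5}$$

We shall prove convergence in two cases:

$$\text{(I)}\ \ B\text{ is affine and }\lambda<\frac2\Lambda;\qquad\quad \text{(II)}\ \ \lambda<\frac{2}{\Lambda+L_1^2/(\beta L_2)}. \tag{6}$$

**Remark 3.4.** Some restriction on $L_1/L_2$ is necessary. On $H=\mathbb C$, take $\lambda A=i$, $\lambda B=i/3$ and $C=0$. Then $x_n=(-i)^n$ satisfies (5). So $\lambda<1/(3L_1)$ is always required, and (I) is not sufficient if $3L_1>hL_2$. The sharpness of $1/(3L_1)$ is not new; see the journal version of [3].

The next lemma contains the algebra. Let $a,c>0$ and $0<\sigma\le1/4$ satisfy

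$$hc+(3+\sigma)a=2,\qquad 4a\le\beta c. \tag{7}$$

Define $\alpha,t,l$ by

$$\alpha=\frac{\beta+a}{1-2a},\qquad 1+2t=\frac1{\sigma(1-2a)},\qquad l=\frac{3+\sigma-6a}{4a}.$$

From (7) we get $a\le2\beta/(4+11\beta)\le2/15$ and $\beta c\le2/3$. Consequently $l>0$ and $\beta\le\alpha\le2\beta$. Also $1+2\alpha=h/(1-2a)$, so $\alpha<t$.

For $\zeta=e^{i\theta}$ write $s=1-\cos\theta\in[0,2]$ and $w=1+\beta-\beta\bar\zeta$. For $(x,b,u)\in\mathbb C^3$ put $y=\zeta x+(1-\bar\zeta)b$ and

$$\begin{aligned}q_A&=\operatorname{Re}\big((x-b-u-y)\bar y\big),& q_B&=\operatorname{Re}(b\bar x),\\ q_C&=\operatorname{Re}(u\,\overline{wx})-|u|^2/c,& q_L&=a^2|x|^2-|b|^2.\end{aligned}$$

Expanding the products gives

$$q_A+q_B=-s\big(|\zeta x+2b|^2-|b|^2\big)-\operatorname{Re}(u\bar y). \tag{8}$$

**Lemma 3.5.** *Let $0<\beta\le1$, $0<\sigma\le 1/4$ and (7) hold. Suppose that either* (i) *$m=ls(1+ts)$, or* (ii) *$m=ls(1+2t)$ and $\sigma=a/(\beta c)$. Then, for all $\theta,x,b,u$,*

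$$\Pi:=(1+ts)\,q_A+\Big(1+ts-\frac{ts^2}2\Big)q_B+\frac{1+ts}{1+\alpha s}\,q_C+m\,q_L\le0 .$$

*Proof.* **Step 1: elimination of $u$.** By homogeneity and continuity we may take $x=1$ and $s>0$. Put $p=\bar\zeta b$ and $M=M(s)=1+\alpha s$. The terms of $\Pi/(1+ts)$ that contain $u$ are

$$\frac1M\Big(\operatorname{Re}\big(u\,\overline{(w-My)}\big)-\frac{|u|^2}c\Big)\le\frac{c\,|w-My|^2}{4M}.$$

Since $(1-\zeta)^2=-2s\zeta$, we have $w-My=(1-\zeta)(W+Mp)$, where

$$W=W_1+i(\beta-\tfrac\alpha2)\sin\theta,\qquad W_1(s)=1-\beta+(\beta+\tfrac\alpha2)s .$$

Together with (8), this yields

$$-\frac{\Pi}{s(1+ts)}\ge P-\delta a^2+(Q+\delta)|p|^2+\operatorname{Re}(Tp), \tag{9}$$

where

$$P(s)=1-la^2-\frac{c|W|^2}{2M},\quad Q(s)=3+l-\frac{cM}2,\quad T=4-c\overline W+\kappa\zeta,\quad\kappa=\frac{ts}{2(1+ts)}.$$

Here $\delta=0$ in case (i), and $\delta=lt(2-s)/(1+ts)$ in case (ii).

**Step 2: elimination of $p$.** At $s=2$ we have

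$$M(2)=\frac h{1-2a},\qquad W_1(2)=(1-a)M(2),\qquad W_1(2)-aM(2)=h. \tag{10}$$

By (7) and the inequality $(2-3a)(1-a)\le2(1-2a)$, we get $cW_1(2)\le2-\sigma a$. In particular, $\operatorname{Re}T=4-cW_1+\kappa(1-s)>0$. Moreover,

$$\kappa(1-s)=\frac{1-s}2+\frac{s-1}{2(1+ts)}\le\frac{1-s}2+\frac1{2(1+2t)}.$$

Hence $\operatorname{Re}T$ is bounded above by the affine function

$$S(s):=4-cW_1(s)+\frac{1-s}2+\frac{\sigma(1-2a)}2 .$$

Also $|\operatorname{Im}T|\le j|\sin\theta|$, where $j:=c(\beta-\alpha/2)+1/2\in[\frac12,1)$. Therefore

$$|T|^2\le U(s):=S(s)^2+j^2s(2-s).$$

The slope of $S$ is $-(j+c\alpha)$, so $U$ is convex. Writing $Q_2=Q(2)$, we obtain from (7) and (10)

$$2aQ_2=S(2)\ge\frac{3+\sigma}2,\qquad 0<S(0)\le\frac{9+\sigma}2 . \tag{11}$$

Since $Q\ge Q_2>0$, minimizing (9) over $p$ shows that it is enough to prove

$$\Gamma(s,\delta):=P(s)-\delta a^2-\frac{U(s)}{4(Q_2+\delta)}\ge0 .$$

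**Step 3: the case $\delta=0$.** Polynomial division gives

$$\frac{|W|^2}M=1-3\beta+\frac\alpha2+2\beta s+\frac{\beta+\beta^2-\alpha/2}{1+\alpha s}.$$

This is convex in $s$ because $\alpha\le2\beta$. Thus $P$ and $\Gamma(\cdot,0)$ are concave, and only the endpoints need checking. By (10), (11) and (7),

$$\begin{aligned}\Gamma(2,0)&=P(2)+a^2Q_2-aS(2)\\&=1-\frac{7a}2+3a^2-\frac{\sigma a(1-2a)}2-\frac{ch^2}{2M(2)}\\&=\frac{1-2a}2\,(2-3a-\sigma a-hc)=0 .\end{aligned}$$

At the other endpoint, (7) gives

$$P(0)+la^2=1-\frac{c(1-\beta)^2}2=\frac{(3+\sigma)a}2+\frac{\beta c(4-\beta)}2\ge\frac{(3+\sigma)a}2+\frac{3\beta c}2 . \tag{12}$$

Use (11), together with $la^2\le(3+\sigma)a/4$ and $(9+\sigma)^2\le27(3+\sigma)$. Then

$$\Gamma(0,0)=P(0)-\frac{aS(0)^2}{2S(2)}\ge\frac{3\beta c}2+\frac{3a}4-\frac{27a}4\ge0 .$$

Hence $\Gamma(s,0)\ge0$ on $[0,2]$, which proves case (i).

**Step 4: case (ii).** Now $0\le\delta\le\bar\delta(s):=lt(2-s)$. Since $\Gamma$ is concave in $\delta$, Step 3 leaves only $\Gamma(s,\bar\delta(s))$ to be checked. As $4Q_2\ge3/a$ and $j^2s\le2$,

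$$\Gamma(s,\bar\delta(s))\ge\Gamma_1(s):=P(s)-a^2\bar\delta(s)-\frac{S(s)^2}{4(Q_2+\bar\delta(s))}-\frac{2a}3(2-s).$$

The square of an affine function divided by a positive affine function is convex, so $\Gamma_1$ is concave. We have $\Gamma_1(2)=\Gamma(2,0)=0$.

To treat $s=0$, put $\ell=l(1+2t)$. The choice $\sigma=a/(\beta c)$ gives

$$\ell a^2=\frac{3\beta c}4+\frac a{4(1-2a)},\qquad\text{so}\qquad 3a\le\ell a^2\le\frac{3\beta c}4+\frac a2 .$$

Furthermore $Q_2\ge l$, whence $Q_2+\bar\delta(0)\ge\ell\ge3/a$. Also $S(0)^2<24$. By (12),

$$\Gamma_1(0)\ge\frac{3a}2+\frac{3\beta c}2-\Big(\frac{3\beta c}4+\frac a2\Big)-2a-\frac{4a}3=\frac{3\beta c}4-\frac{7a}3>0 .$$

So $\Gamma_1\ge0$ on $[0,2]$. □

We now turn this inequality into an estimate for the iterates.

**Lemma 3.6.** *Let Assumptions 3.1 and 3.2 hold, together with* (I) *or* (II). *Then $\{x_n\}$ is bounded. Moreover, there is a constant $D_0$, depending only on $\lambda,L_1,L_2,\beta$, such that every solution $x^*$ satisfies*

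$$\sum_{n\ge0}\big(\|x_n-x_{n-1}\|^2+\lambda^2\|Cz_n-Cx^*\|^2\big)\le D_0\big(\|x_0-x^*\|+\|x_{-1}-x^*\|\big)^2 .$$

*Proof.* **Step 1: normalization.** In case (II) let $\sigma=L_1/(\beta L_2)$. In case (I) let $\sigma\in(0,1/4]$ be sufficiently small. In both cases $\lambda<\bar\lambda:=2/(\Lambda+\sigma L_1)$. Put

$$a=\bar\lambda L_1,\qquad c=\bar\lambda L_2,\qquad\vartheta=\lambda/\bar\lambda<1 .$$

Then (7) holds.

Translate $x^*$ to the origin, move the constants $Bx^*$ and $Cx^*$ into $A$, and absorb $\lambda$ into the operators. Iteration (5) keeps its form, now with step size one. We have $0\in A0$ and $B0=C0=0$. The map $B$ is $\vartheta a$-Lipschitz and $C$ is $\frac1{\vartheta c}$-cocoercive. Set

$$b_n=Bx_n,\quad u_n=Cz_n,\quad v_n=x_n-b_n-u_n-y_n\in Ay_n,$$

$$d_n=x_n-x_{n-1},\quad e_n=b_n-b_{n-1},\quad r_n=x_n+b_{n-1}.$$

We have $y_n-x_n=d_{n+1}+e_n=r_{n+1}-r_n$ and $y_n+b_n=r_{n+1}+e_n$. These relations give

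$$\langle v_n,y_n\rangle+\langle b_n,x_n\rangle+\Big(\langle u_n,z_n\rangle-\frac{\|u_n\|^2}{\vartheta c}\Big)=\frac{\|r_n\|^2-\|r_{n+1}\|^2}2+F_n^0, \tag{13}$$

where

$$F_n^0=\frac{\|e_n\|^2-\|d_{n+1}+2e_n\|^2}2-\langle u_n,d_{n+1}+e_n-\beta d_n\rangle-\frac{\|u_n\|^2}{\vartheta c}.$$

The three terms on the left of (13) are nonnegative.

**Step 2: comparison of different iterates.** The function $1/(1+\alpha s)$ is a multiple of a Poisson kernel in $\theta$ and equals $1$ at $\theta=0$. Hence

$$\frac{1+ts}{1+\alpha s}=1+\Big(\frac t\alpha-1\Big)\Big(1-\frac1{1+\alpha s}\Big)=1+\sum_{k\ge1}2\gamma_k(1-\cos k\theta),$$

where the $\gamma_k$ are positive and decay geometrically.

Write $\Delta_kf_n=f_n-f_{n-k}$. For an integer $K\ge2$, to be fixed below, and $n\ge K$, define

$$\begin{aligned}F_n={}&F_n^0+\frac t2\langle\Delta_1v_n,\Delta_1y_n\rangle+\frac t8\langle\Delta_2b_n,\Delta_2x_n\rangle\\&+\sum_{k=1}^K\gamma_k\Big(\langle\Delta_ku_n,\Delta_kz_n\rangle-\frac{\|\Delta_ku_n\|^2}c\Big)+\frac l2\big(\vartheta^2a^2\|d_n\|^2-\|e_n\|^2\big)+G_n,\end{aligned}$$

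where

$$G_n=\begin{cases}\frac{lt}4\big(a^2\|\Delta_1d_n\|^2-\|\Delta_1e_n\|^2\big)&\text{in case (I)},\\[2pt] lt\big(a^2\|d_n\|^2-\|e_n\|^2\big)&\text{in case (II)}.\end{cases}$$

Every term added to $F_n^0$ is nonnegative. In case (I) this uses $\Delta_1e_n=B\Delta_1d_n$, which is our only use of the hypothesis that $B$ is affine. Thus

$$\|r_{n+1}\|^2-\|r_n\|^2\le2F_n\qquad(n\ge K). \tag{14}$$

All the differences above are linear combinations of the vectors $d_i,e_i,u_i$ with $n-K\le i\le n+1$. We may therefore regard $F_n$ as a fixed quadratic form in these vectors. We claim that $K$ and $\varepsilon>0$ can be chosen so that

$$\sum_{n\in\mathbb Z}F_n\le-\varepsilon\sum_{n\in\mathbb Z}\big(\|d_n\|^2+\|u_n\|^2\big) \tag{15}$$

for *all* finitely supported sequences $(d,e,u)$, whether or not they come from the algorithm.

By expanding in an orthonormal basis, it suffices to treat scalar sequences. Let $\hat f=\sum_nf_n\bar\zeta^{\,n}$, and for $\zeta\ne1$ put

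$$x=\hat d/(1-\bar\zeta),\qquad b=\hat e/(1-\bar\zeta),\qquad u=\hat u .$$

Note that $|1-\bar\zeta^k|^2=2(1-\cos k\theta)$, which equals $2s$ for $k=1$ and $8s-4s^2$ for $k=2$. By Parseval's identity and (8), the sum $\sum F_n$ is the mean over $\theta$ of

$$\Pi-\frac{1-\vartheta}{\vartheta c}|\hat u|^2-\frac{la^2(1-\vartheta^2)}2|\hat d|^2-q_C\sum_{k>K}2\gamma_k(1-\cos k\theta).$$

Lemma 3.5 gives $\Pi\le0$. The last sum is at most $2s\sum_{k>K}k^2\gamma_k$, and

$$s|q_C|\le3|\hat u||\hat d|+2|\hat u|^2/c .$$

So for large $K$ the two negative terms absorb the last one, uniformly in $\theta$. This proves (15).

**Step 3: a dichotomy.** Return to the iterates, and put

$$\rho_n=\|x_n\|+\|x_{n-1}\|,\qquad E_N=\sum_{n=0}^N\big(\|d_n\|^2+\|u_n\|^2\big).$$

From now on, constants depend only on the parameters. By (5), the quantities $\rho_{n+1}$, $\|d_n\|$, $\|u_n\|$ and $\|r_n\|$ are at most constant multiples of $\rho_n$. Also $\|e_n\|\le\|d_n\|$.

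For $N>K$, apply (15) to the sequence equal to $(d_n,e_n,u_n)$ for $0\le n\le N$ and to zero elsewhere. The terms with $K\le n<N$ are unchanged and satisfy (14). Those with $n<K$ contribute $O(\rho_0^2)$, and those with $n\ge N$ contribute $O(E_N-E_{N-K-1})$. Hence, for a constant $D>1$,

$$\|r_N\|^2+E_N\le D\big(\rho_0^2+E_N-E_{N-K-1}\big). \tag{16}$$

Each orbit therefore falls under one of two alternatives.

(a) $E_N\le2D\rho_0^2$ for all $N$. Then (16) and $(1-a)\|x_N\|\le\|r_N\|+a\|d_N\|$ give $\rho_N\le D_1\rho_0$ for all $N$, with a constant $D_1$.

(b) $E_N>2D\rho_0^2$ for all large $N$. Then (16) gives $E_{N-K-1}\le(1-\frac1{2D})E_N$ for those $N$. Since $E_N=O(\sum_{n\le N}\rho_n^2)$, it follows that

$$\limsup_n\rho_n^{1/n}\ge g:=\Big(1-\frac1{2D}\Big)^{-1/(2K+2)}>1 .$$

**Step 4: continuation.** For $\tau\in[0,1]$, the triple $(A,\tau B,\tau C)$ satisfies the same hypotheses, so the dichotomy holds with the same constants. Let $\mathcal T$ be the set of $\tau$ for which every orbit satisfies $\rho_n\le D_1\rho_0$ for all $n$.

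The orbits of $J_A$ are bounded, which excludes (b) for $\tau=0$. So $0\in\mathcal T$.

By induction in (5), two orbits with the same initial pair and parameters $\tau,\tau'$ differ at time $n$ by at most $C_n|\tau-\tau'|\rho_0$. The constant $C_n$ does not depend on the initial pair. In particular, $\mathcal T$ is closed.

Fix $N$ with $D_1+1<g^N$. If $\tau$ is close enough to a point of $\mathcal T$, then $\rho_N\le(D_1+1)\rho_0$ for every initial pair. Iterating this bound excludes (b), so $\tau\in\mathcal T$. Thus $\mathcal T$ is also open in $[0,1]$.

We conclude that $1\in\mathcal T$. Every orbit of the original problem is therefore bounded and satisfies (a). □

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold, together with* (I) *or* (II) *in* (6). *Then the iterates of Algorithm 3.3 have the following properties.*

(i) *$x_n\rightharpoonup\bar x$ and $Bx_n\rightharpoonup B\bar x$ for a solution $\bar x$ of* (1).

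(ii) *If $A$ is strongly monotone, then $x_n\to\bar x$.*

(iii) *For every solution $x^*$ and every $n\ge0$,*

$$\min_{0\le i\le n}\|x_{i+1}-x_i\|^2\le\frac{D_0\,(\|x_0-x^*\|+\|x_{-1}-x^*\|)^2}{n+1}.$$

*Proof.* (i) In the original variables, put $r_n=x_n+\lambda Bx_{n-1}$. Let $Z$ be the set of points $x^*+\lambda Bx^*$ with $x^*$ a solution. For each solution, Lemma 3.6 gives $\sum|F_n^0|<\infty$. By (13), $\lim\|r_n-r\|$ exists for every $r\in Z$.

Lemma 3.6 also gives $x_n-x_{n-1}\to0$, and hence $y_n-x_n\to0$ and $z_n-x_n\to0$. Take any subsequence along which $x_n\rightharpoonup\bar x$ and $\lambda Bx_n\rightharpoonup\bar b$. We have

$$x_n-y_n-\lambda Bx_n+\lambda(Cy_n-Cz_n)\in\lambda(A+C)y_n .$$

Lemma 2.2, with $M_1=\lambda(A+C)$ and $M_2=\lambda B$, shows that $\bar b=\lambda B\bar x$ and that $\bar x$ solves (1).

All weak sequential cluster points of $\{r_n\}$ therefore lie in $Z$, and $r_n\rightharpoonup\bar r$ by Lemma 2.1. Then $\bar x=J_{\lambda B}\bar r$ does not depend on the subsequence, which proves (i).

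(ii) If $A$ is $\eta$-strongly monotone, the left side of (13), written for $x^*=\bar x$, is at least $\lambda\eta\|y_n-\bar x\|^2$. Summing over $n$ gives $y_n\to\bar x$, and so $x_n\to\bar x$.

(iii) This follows from Lemma 3.6. □

The next theorem shows that the word "affine" cannot be removed from (I). It is proved in Section 4.2.

**Theorem 3.8.** *Let Assumption 3.2 hold, and let*

$$\lambda=\frac{2}{\Lambda+L_1^2/(800\beta L_2)} .$$

*There are a linear $\frac1{L_2}$-cocoercive map $C$ and a strongly monotone, $L_1$-Lipschitz, $C^\infty$ map $B$ on $\mathbb R^4$ such that, with $A=0$:*

(i) *the unique solution of* (1) *is $0$;*

(ii) *Algorithm 3.3 has a nonconstant periodic orbit, which attracts exponentially all orbits starting in a nonempty open set of pairs $(x_{-1},x_0)$.*

Let $\lambda_{\rm gen}$ be the supremum of the step sizes for which Algorithm 3.3 converges weakly to a solution, for every $H$, every problem satisfying Assumption 3.1 and every initial pair. Define $\lambda_{\rm aff}$ in the same way for affine $B$, and $\lambda_{\rm lin}$ for linear $A$, $B$ and $C$.

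**Corollary 3.9.** *Under Assumption 3.2,*

$$\frac2{\Lambda+\dfrac{L_1^2}{\beta L_2}}\ \le\ \lambda_{\rm gen}\ \le\ \frac2{\Lambda+\dfrac{L_1^2}{800\,\beta L_2}}\ <\ \lambda_{\rm aff}=\lambda_{\rm lin}=\frac2\Lambda .$$

*Proof.* The lower bounds on the three thresholds follow from Theorem 3.7. A counterexample for $\lambda$ gives one for each $\lambda'>\lambda$, on multiplying the operators by $\lambda/\lambda'$. The upper bounds therefore follow from Theorem 3.8 and Example 4.1 below. □

**Remark 3.10.** Under Assumption 3.2 we have $L_1^2/(\beta L_2)\le L_1/4\le\Lambda/60$. So the bound in (II) is at least $\frac{60}{61}\lambda_{\rm gen}$. It also exceeds five times the bound (4), because

$$9\big(L_1+(1+2\beta-\beta^2)L_2\big)-5\Big(\Lambda+\frac{L_1}4\Big)\ge3L_2-\frac{29}4L_1>0 .$$

## 4 Counterexamples

### 4.1 A Linear Problem on the Real Line

**Example 4.1.** Let $H=\mathbb R$, $A=0$, $Bx=L_1x$, $Cx=L_2x$ and $\lambda=2/\Lambda$. If $x_{n-1}=-x_n$, then $z_n=hx_n$, and (5) gives

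$$x_{n+1}=(1-\lambda\Lambda)x_n=-x_n .$$

Hence $x_n=(-1)^n$ is an orbit that does not converge.

### 4.2 An Attracting Cycle in Dimension Four

**Example 4.2** (proof of Theorem 3.8). The orbit has a slow component, which moves around a large circle, and a fast component, which almost changes sign at each step. Along the orbit, $\lambda B$ multiplies the slow component by a negative number and the fast component by a number larger than $\lambda L_1$.

Taken separately, these actions would violate monotonicity and the Lipschitz bound, respectively. We obtain them by making each component a function of the other. Checking the two properties on the orbit alone would not suffice, since finite data that are both monotone and Lipschitz need not have an extension of the same kind [12]. We therefore verify them on the whole space.

**Step 1: parameters.** With $\lambda$ as in Theorem 3.8, put

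$$a=\lambda L_1,\qquad c=\lambda L_2,\qquad\sigma=\frac a{\beta c}\le\frac14,\qquad\epsilon=\frac{a\sigma}{4000}.$$

Then

$$3a+hc=2-5\epsilon,\qquad a\le\frac2{15},\qquad\epsilon\le\frac a{16000},\qquad0.53<c<2 . \tag{17}$$

Let $N$ be the least odd integer with $N\ge200\pi/\sigma$, and let $\varphi=\pi/N$. Then

$$\varphi\le\frac\sigma{200},\qquad\sin\frac\varphi2\ge\frac{0.998\,\sigma}{400}.$$

Put $\zeta_2=-e^{i\varphi}$ and $\zeta_1=\zeta_2^2=e^{2i\varphi}$. Both are primitive $N$th roots of unity. In $H=\mathbb C^2$, define

$$x_n=(X_n,\xi_n):=(R\zeta_1^n,\ \zeta_2^n),\qquad R=10/\sqrt\sigma .$$

**Step 2: the operator $B$.** Since $X_n=R\xi_n^2$,

$$|X_n-X_k|=R\,|\xi_n+\xi_k|\,|\xi_n-\xi_k| .$$

As $N$ is odd, every $N$th root of unity is at angular distance at least $\varphi$ from $-1$. Hence

$$\frac{\sqrt\sigma}{21}<2R\sin\frac\varphi2\le R\,|\xi_n+\xi_k|\le2R<\frac{21}{\sqrt\sigma}.$$

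The ratio $|X_n|/|\xi_n|=R$ lies in the same range. So the bijection $\xi_n\mapsto X_n$, $0\mapsto0$ and its inverse both have Lipschitz constant less than $21/\sqrt\sigma$. Let $f$ and $g$ be their respective extensions to $\mathbb C$ given by Lemma 2.3. Define

$$\lambda B(X,\xi)=\big(3\epsilon X-5\epsilon f(\xi),\ \ (a-3\epsilon)\xi+5\epsilon g(X)\big).$$

This map is smooth, $B0=0$, and

$$\lambda Bx_n=(b_1X_n,\ b_2\xi_n),\qquad b_1=-2\epsilon,\quad b_2=a+2\epsilon . \tag{18}$$

The coupling terms $5\epsilon f$ and $5\epsilon g$ are $p$-Lipschitz with $p=105\epsilon/\sqrt\sigma$, and

$$p^2=\frac{11025}{4000}\,a\epsilon<3\epsilon(a-3\epsilon).$$

Consequently both matrices

$$\mathsf M_\pm=\begin{pmatrix}3\epsilon&\pm p\\ \pm p&a-3\epsilon\end{pmatrix}$$

are positive definite. Their trace is $a$, so their norm is at most $a$.

For $x=(X,\xi)$ and $x'=(X',\xi')$, let $\mathsf v=(|X-X'|,|\xi-\xi'|)^{\mathsf T}$. Then

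$$\lambda\langle Bx-Bx',x-x'\rangle\ge\mathsf v^{\mathsf T}\mathsf M_-\mathsf v,\qquad\lambda\|Bx-Bx'\|\le\|\mathsf M_+\mathsf v\|\le a\|x-x'\| .$$

Thus $B$ is strongly monotone and $L_1$-Lipschitz on $H$.

**Step 3: the operator $C$.** For $|\zeta|=1$ and $b\in\mathbb R$, let $s$ and $w$ be as in Section 3. Note that $\operatorname{Re}w\ge1$. Put

$$\gamma(\zeta,b)=\frac{1-\zeta-b(2-\bar\zeta)}{w},\qquad\lambda C=\operatorname{diag}\big(\gamma(\zeta_1,b_1),\ \gamma(\zeta_2,b_2)\big).$$

When $A=0$, iteration (5) reads

$$x_{n+1}=x_n-2\lambda Bx_n+\lambda Bx_{n-1}-\lambda Cz_n .$$

By (18) and the definition of $\gamma$, our $N$-periodic sequence satisfies this recurrence.

It remains to check cocoercivity. We need $|\gamma|^2\le c\operatorname{Re}\gamma$ for both diagonal entries. Writing $\nu=1-\zeta-b(2-\bar\zeta)$, we compute

$$|\nu|^2=2s-2bs(2s-1)+b^2(1+4s),\qquad\operatorname{Re}(\nu\bar w)=s-b(1+s)+\beta s(2s-2-3b).$$

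The required condition is therefore $\chi(s,b)\le0$, where

$$\begin{aligned}\chi(s,b)&:=|\nu|^2-c\operatorname{Re}(\nu\bar w)\\&=s\big(2-c+2\beta c(1-s)\big)+b\big(c+s(2+c+3\beta c-4s)\big)+b^2(1+4s).\end{aligned}$$

*The slow component.* Here $b=-2\epsilon$ and $s\le2\varphi^2\le\sigma^2/20000$, so $\beta cs\le\epsilon/5$. By (17),

$$2-c+2\beta c=3a+5\epsilon+4\beta c\le5\beta c .$$

Hence

$$\chi(s,b)\le5\beta cs-2\epsilon c+8\epsilon^2\le\epsilon(1-2c+8\epsilon)<0 .$$

*The fast component.* Here $b=a+2\epsilon$ and $2-s\le\varphi^2/2$, so $\beta c(2-s)\le\epsilon/20$. By (17),

$$\chi(2,b)=(2-3b)(2-3b-hc)=-(2-3b)\epsilon\le-\epsilon .$$

On $[0,2]$ the derivative satisfies

$$\partial_s\chi=2-c+2\beta c-4\beta cs+b(2+c+3\beta c-8s)+4b^2\ge-6\beta c-14b\ge-10\beta c .$$

Therefore

$$\chi(s,b)\le-\epsilon+10\beta c(2-s)\le-\epsilon/2<0 .$$

So $C$ is $\frac1{L_2}$-cocoercive. The operator $B+C$ is strongly monotone and vanishes at $0$, which proves (i).

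**Step 4: attraction.** The functions $f$ and $g$ are constant near the interpolation points. Thus, in a ball around each of the finitely many points $x_n$, the map $B$ is affine with the same linear part

$$B_0=\lambda^{-1}\operatorname{diag}(3\epsilon,\ a-3\epsilon).$$

As long as a second orbit $x_n'$ stays in the corresponding balls, the difference $x_n'-x_n$ follows Algorithm 3.3 for the linear problem $(0,B_0,C)$.

That problem satisfies Assumption 3.1 and has the unique solution $0$, and $\lambda<2/\Lambda$. By case (I) of Theorem 3.7, all its orbits tend to $0$. Its iteration matrix on $H\times H$ therefore has spectral radius less than one.

It follows that, for every initial pair close enough to $(x_{-1},x_0)$, the orbit $x'_n$ remains in these balls and $\|x_n'-x_n\|$ decays exponentially. This proves (ii). □
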